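# Learning log-linear models at the parametric rate without bounds on the norm or the labels: Random Fields, Autoregressive Softmax, and beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional random fields, softmax policies and autoregressive linear models are specified by $d$ parameters. Yet their sample complexity bounds also involve the norm of the parameter, the number of labels or the sequence length. Even for binary logistic regression, distribution-free bounds carry an extra logarithm. Here, we show that none of these factors is needed. First, for every model whose log-likelihood is concave in $d$ parameters, we construct a proper estimator with squared Hellinger error $O((d+\log(1/\delta))/n)$. The constant is absolute and the rate is optimal. There is no boundedness, smoothness or moment assumption, and misspecification costs only a constant multiple of the approximation error. Second, because covering numbers and VC dimensions of these models are unbounded already for $d=2$, we replace them by a geometric theorem on the volume of sublevel sets under random deletion of summands. Third, we show that maximum likelihood can have constant error under the same assumptions. The estimator takes exponential time: the result concerns statistical complexity.

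## 1 Introduction

Many probabilistic predictors are obtained by exponentiating a linear score and normalizing it. Examples are logistic regression, conditional random fields [1], and language models or policies with a linear softmax head [2, 3]. The set of labels is often exponentially large. The parameter can be large too, since this is how such models express near-certain predictions.

Finite-sample theory pays for one or the other. Covering the parameter space introduces the norm of the parameter and the sequence length [2, 3, 4]. Combinatorial arguments avoid the norm when labels are binary or scalar [5, 6], but they lose a factor $\log n$, and their complexity measures grow with the number of labels. When labels are a *deterministic* function of a linear score, the dimension alone suffices. This was shown by Daniely and Shalev-Shwartz [7], using sample compression. To our knowledge, it has remained open whether the same holds when labels are random, at any rate depending only on $d$ and $n$.

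We settle this question, for all models with a concave log-likelihood:

1. First, we prove that $O((d+\log(1/\delta))/\epsilon)$ observations suffice for squared Hellinger error $\epsilon$, and that this is optimal (Theorems 1 and 2). The bound appears to be new even for binary logistic regression.
2. Second, we prove a randomized Helly-type theorem for sums of convex functions. It shows that the uniform law on a likelihood level set is, up to a factor $e^{O(d)}$, as good as a prior chosen without looking at a constant fraction of the data (Theorems 3 and 4).
3. Third, we show that the result fails for maximum likelihood, and that it fails for every estimator if concavity is relaxed to quasi-concavity (Theorem 5).

## 2 Background

**Concave models.** Let $\Theta\subseteq\mathbb R^d$ be convex, open or closed, with nonempty interior. A *concave model* is a family of probability distributions

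$$P_\theta(dz)=e^{\ell(z,\theta)}\mu(dz),\qquad\theta\in\Theta,$$

where each $\ell(z,\cdot)$ is real-valued and concave on an open convex set containing $\Theta$. The learner knows $\ell$ and $\Theta$, but need not know $\mu$.

The main example is the conditional log-linear model. Here $z=(x,y)$ and

$$\ell(z,\theta)=\langle\theta,\phi(x,y)\rangle-\log\int e^{\langle\theta,\phi(x,y')\rangle}\nu_x(dy'),\tag{1}$$

with $\mu(dx,dy)=P_X(dx)\nu_x(dy)$ for an unknown law $P_X$ of contexts. Sums of such terms are also concave. This covers autoregressive softmax models, and trajectories of a softmax policy under unknown dynamics.

**Estimation error.** We use the squared Hellinger distance $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. For Eq. 1, it is the squared Hellinger distance between the label distributions, averaged over a fresh context. Table 1 compares guarantees.

| Approach | Models | Error |
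|---|---|---|
| Likelihood and covering [2, 3, 4] | softmax, length $H$, $\lVert\theta\rVert\lVert\phi\rVert\le R$ | $d\log(RHn)/n$ |
| $\rho$-estimation [5] | scalar exponential-family labels | $d\log(n)/n$ |
| Transductive priors [6] | binary logistic | $d\log(n)/n$ |
| Compression [7, 8] | deterministic labels | $d/n$ |
| Theorem 1 | all concave models | $d/n$ |

*Table 1: Distribution-free error bounds in the well-specified case, at fixed confidence and up to constants.*

**Complexity measures.** The following variant of a construction in [7] shows why the usual tools cannot give the last row. Take $m$ equally likely contexts, and distinct unit vectors $u_A\in\mathbb R^2$ indexed by the subsets $A\subseteq[m]$. Let $\gamma<1$ exceed all inner products between distinct $u_A$. Context $i$ has a default label with feature $0$ and base weight $1$. For each $A\ni i$, it also has a label with feature $u_A$ and base weight $e^{-\lambda\gamma}$.

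At $\theta=\lambda u_A$ with $\lambda$ large, the default label has probability near $0$ on $A$ and near $1$ elsewhere. So two parameters shatter $m$ points. They also produce exponentially many distributions at constant Hellinger distance from each other.

## 3 Clipped posterior estimators

Our question is: *how can the data narrow an arbitrary concave model down to $e^{O(d)}$ candidates, one of which is accurate?* Given such candidates, a fresh sample selects among them at cost $O(d/n)$.

**Definition of the estimator.** Split the data into three equal batches. In each step, $\ell_i=\ell(z_i,\cdot)$ refers to the batch used by that step. Let

$$\psi(u)=\log\frac{1+e^u}{2}=\frac u2+\log\cosh\frac u2 .$$

*Step 0 (batch one).* If $\Theta$ is not compact, replace it by the compact convex subset defined in Appendix B.3.

*Step 1 (batch two).* Choose a pilot $\theta_0$ that minimizes $\sup_{\theta'}\Psi(\theta,\theta')$ over $\theta$ to within $1$, where

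$$\Psi(\theta,\theta')=\sum_i\psi\Big(\min\Big\{\frac{\ell_i(\theta')-\ell_i(\theta)}{64},\,3\Big\}\Big).$$

*Step 2 (batch two).* For a subset $I$ of the batch, define the probability measure on $\Theta$

$$\Pi_I(d\theta)\propto\exp\Big(\sum_{i\in I}\min\Big\{\frac{\ell_i(\theta)-\ell_i(\theta_0)}{64},\,2\Big\}\Big)\,d\theta.$$

Let $\Pi$ be the average of $\Pi_I$ over all subsets. Draw $\theta_1,\theta_2,\dots$ independently from $\Pi$.

*Step 3 (batch three).* Return $\hat\theta=\theta_{\hat\jmath}$, where $\hat\jmath$ minimizes

$$\mathrm{crit}(j)=2\log j+\sup_{k\ge1}\big[\rho(j,k)-2\log k\big],\qquad\rho(j,k)=\sum_i\tanh\frac{\ell_i(\theta_k)-\ell_i(\theta_j)}4 .$$

The minimum exists because $\rho$ is bounded.

**Role of each step.** Clipping stops a single observation from pulling the posterior away, and it preserves concavity. The pilot puts the clipping level in the right place for all but $O(d)$ observations. A random subset $I$ avoids these exceptions with probability $e^{-O(d)}$. The procedure has no tuning parameter.

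## 4 Statistical analysis of the estimator

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Numbered constants are fixed. We write $|K|$ for the volume of $K\subseteq\mathbb R^d$. A convex body is a compact convex set with nonempty interior.

### 4.1 Number of parameters, $d$

**Theorem 1 (Parametric error for every concave model).** *Consider a concave model with $d$ parameters, and $n$ independent observations from an arbitrary distribution $P$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$h^2(P,P_{\hat\theta})\le C\Big(\inf_{\theta\in\Theta}h^2(P,P_\theta)+\frac{d+\log(1/\delta)}n\Big).$$

This is proved in Appendix B. For Eq. 1 with finitely many labels, one may take $\Theta=\mathbb R^d$, any features and any law of contexts. For autoregressive softmax models, the bound controls the law of the whole sequence and involves neither its length nor the vocabulary.

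The matching lower bound is classical. We recall its proof in Appendix C.

**Theorem 2 (Optimality).** *For all $d,n\ge1$ and $\delta\le1/4$, there is a model of the form (1) with the following property. For every estimator $\hat P$, there is a $\theta$ under which*

$$h^2(P_\theta,\hat P)\ge c\min\{1,(d+\log(1/\delta))/n\}$$

*with probability greater than $\delta$.*

### 4.2 Volume of sublevel sets

Bayesian bounds usually compare the volume of the good parameters with that of $\Theta$. This is where the norm and the factor $\log n$ enter. We compare it instead with the volume of a set built from part of the sample.

Let $W_1,\dots,W_m$ be independent weights, equal to $0,1,2$ with probabilities $\frac18,\frac34,\frac18$. Define the set of small corrections

$$X_W(D)=\{x\in[-1,1]^m:\ \|x\|_2^2\le D,\ \ x_i=0\text{ unless }W_i=1\}.$$

**Theorem 3 (Sublevel sets under random deletion).** *Let $\Theta\subset\mathbb R^d$ be a convex body, let $g_1,\dots,g_m$ be finite convex functions on a neighborhood of $\Theta$, and let $s>\min_\Theta\sum_ig_i$. Define*

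$$K=\Big\{\theta\in\Theta:\sum_ig_i(\theta)\le s\Big\},$$

$$K_W=\Big\{\theta\in\Theta:\sum_i(W_i+x_i)g_i(\theta)\le s\ \text{ for all }x\in X_W(2d+2)\Big\}.$$

*Then $\mathbb P_W\big(|K_W|\le e^{C_1d}|K|\big)\ge e^{-C_1d}$.*

The proof is in Appendix A. The set $K_W$ does not depend on the functions with $W_i=0$, so these can serve as held-out data.

To apply this, fix any $\theta^*\in\Theta$ and independent $z_1,\dots,z_m\sim P$. Set

$$\varepsilon=h^2(P,P_{\theta^*}),\qquad\Delta(\theta)=h^2(P_\theta,P_{\theta^*}),\qquad w_i(\theta)=\min\Big\{\frac{\ell_i(\theta)-\ell_i(\theta^*)}{64},\,3\Big\},$$

$$G=-\sum_iw_i,\qquad K_s=\{\theta\in\Theta:G(\theta)\le s\}.$$

**Theorem 4 (Exponential inequalities without entropy).** *Let $\Theta$ be a convex body, and let*

$$F=\frac1{|K_d|}\int_{K_d}e^{-2G(\theta)+m\Delta(\theta)/64}\,d\theta,\qquad T=\sup_{\theta\in\Theta}\sum_i\psi(w_i(\theta)).$$

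*Then $\mathbb EF$ and $\mathbb Ee^T$ are at most $e^{C(d+m\varepsilon)}$. The bound on $\mathbb Ee^T$ also holds for non-compact $\Theta$.*

The first bound says that most of the volume of $K_d$ has error $O(\varepsilon+d/m)$. Individual points of $K_d$ can still have constant error, as in the example of Section 2.

### 4.3 Maximum likelihood and concavity

**Theorem 5 (Two limits of Theorem 1).**

*(a) For every $n\ge2$, there is a smooth, well-specified concave model with $d=2$ in which, with probability at least $1/30$, every maximum likelihood estimate has squared Hellinger error at least $1/70$.*

*(b) For every large $n$, there is a model with $d=1$ and quasi-concave $\ell(z,\cdot)$ in which every estimator, under some parameter, has error at least $c\log(n)/n$ with probability at least $1/2$.*

Both examples are given in Appendix C.

## 5 Related work and Limitations

The closest statistical results are those on $\rho$-estimators. Like Theorem 1, they give Hellinger oracle inequalities with absolute constants [9]. Baraud and Chen [5] apply them to regression in one-parameter exponential families. Their complexity terms come from VC or metric dimensions, which are not bounded in terms of $d$ in our setting. Step 3 is the penalized $\rho$-estimator of [9], and Step 1 is a variant of it. Averaging a density with the reference density, as $\psi$ does, is a standard device [10].

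The closest results in learning theory concern deterministic labels [7] and the removal of logarithms by stable compression [8]. Theorem 3 is an analogue of the stability used in [8] for sums, where every summand affects the solution. Appendix B.3 is a version of sampling-and-discarding [11].

Several other ingredients have precedents. Theorem 3 is related to quantitative Helly theorems [12, 13], which keep $2d$ constraints and lose a factor $d^{O(d)}$ in volume. Lemma 1 uses the pigeonhole argument behind partial colorings [14, 15]. Priors built from part of the sample appear in PAC-Bayesian bounds [16], and shrinking a set toward an optimum is the argument of [17].

Our estimator is not efficient: the first useful candidate may have an index exponential in $d$. The constants are large and not optimized. Under misspecification, there is evidence that polynomial time is impossible for autoregressive linear models [3]. In the well-specified case, we do not know an efficient estimator with the same guarantee. The example in Theorem 5(a) is not of the form (1), so some version of maximum likelihood may still suffice for that subclass.

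Finally, we bound Hellinger error, whereas [6] and some other works on logistic regression bound the log-loss. No such bound can be free of both the norm and the labels. A context of probability $1/n$ is often unseen, and its label can be any of arbitrarily many values.

## 6 Conclusion

For models with a concave log-likelihood, the number of parameters alone determines the worst-case sample complexity in Hellinger distance, which is $\Theta((d+\log(1/\delta))/\epsilon)$ (Theorems 1 and 2). The norm, the number of labels and the sequence length carry no statistical cost. Reaching this rate in general requires departing from maximum likelihood (Theorem 5). It is enough to sample from clipped posteriors, because their level sets are stable in volume (Theorems 3 and 4).

## References

[1] J. Lafferty, A. McCallum, F. Pereira. Conditional random fields. *ICML*, 2001.

[2] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

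[3] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.

[4] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.

[5] Y. Baraud, J. Chen. Robust estimation of a regression function in exponential families. *J. Statist. Plann. Inference*, 2024.

[6] J. Qian, A. Rakhlin, N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.

[7] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[8] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[9] Y. Baraud, L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 2018.

[10] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge, 2000.

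[11] M. Campi, S. Garatti. A sampling-and-discarding approach to chance-constrained optimization. *J. Optim. Theory Appl.*, 2011.

[12] I. Bárány, M. Katchalski, J. Pach. Quantitative Helly-type theorems. *Proc. AMS*, 1982.

[13] M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete Comput. Geom.*, 2016.

[14] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.

[15] A. Giannopoulos. On some vector balancing problems. *Studia Math.*, 1997.

[16] A. Ambroladze, E. Parrado-Hernández, J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NeurIPS*, 2006.

[17] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Mach. Learn.*, 1999.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[19] J. Bourgain, V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, 1987.

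[20] C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 1957.

---

# Appendices

The classical results (F1)–(F4) used below are stated in Appendix D.

## A Convex geometry

### A.1 Repairing a random reweighting

**Lemma 1.** *Let $a_1,\dots,a_m\in\mathbb R^D$. With probability at least $e^{-CD}$, there is an $x\in X_W(D)$ such that $\sum_i(W_i+x_i)a_i=\sum_ia_i$.*

*Proof.* Let $k\le D$ be the dimension of the span. The case $k=0$ is trivial. After a linear change of coordinates, $a_i\in\mathbb R^k$ and $\sum_ia_ia_i^\top=\mathrm{Id}$.

Let $A$ be a uniformly random subset of $[m]$, and let $\sigma,\sigma'$ be independent and uniform on $\{\pm\frac12\}^m$. Put $W_i=1$ for $i\in A$, and $W_i=1+\sigma_i-\sigma_i'$ otherwise. This gives $W$ the required law.

*The available corrections have large volume.* Let $M=\sum_{i\in A}a_ia_i^\top$. Then $\det M\le1$, and $\mathbb E\det M=2^{-k}$ by the Cauchy–Binet formula. Hence $\det M\ge2^{-k-1}$ with probability at least $2^{-k-1}$. Fix such an $A$, and let

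$$Z=\Big\{\sum_{i\in A}x_ia_i:\ x\in[-1,1]^A,\ \|x\|_2^2\le k\Big\}.$$

This set is symmetric, convex, and contained in the Euclidean ball $\mathcal B$ of radius $\sqrt k$.

Let $b_i=M^{-1/2}a_i$ for $i\in A$, so that $\|b_i\|\le1$ and $\sum_{i\in A}\|b_i\|^2=k$. The choice $x_i=\langle b_i,y\rangle$ has $\|x\|=\|y\|$ and $\sum_{i\in A}x_ia_i=M^{1/2}y$. Therefore

$$Z\supseteq M^{1/2}(Y\cap\mathcal B),\qquad Y=\{y:|\langle b_i,y\rangle|\le1\text{ for all }i\in A\}.$$

A standard normal $N$ satisfies $\mathbb P(t|N|\le1)\ge1-t^2/2\ge e^{-t^2}$ for $0\le t\le1$. By (F1), $Y$ has standard Gaussian measure at least $e^{-k}$. The complement of $3\mathcal B$ has Gaussian measure at most $2^{k/2}e^{-9k/4}\le e^{-k}/2$. The Gaussian density is at most $1$, so $|Y\cap3\mathcal B|\ge e^{-k}/2$. Scaling by $1/3$ and using the bound on $\det M$ gives $|Z|\ge c^k$.

*The imbalance can be corrected.* Take a maximal family of disjoint translates of $Z/4$ with centers in $\mathcal B$. The corresponding translates of $Z/2$ cover $\mathcal B$. Their number is at most $5^k|\mathcal B|/|Z|\le C^k$. So $\mathcal B$ can be partitioned into at most $C^k$ cells, each inside a translate of $Z/2$.

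Let $\xi=\sum_{i\notin A}\sigma_ia_i$ and $\xi'=\sum_{i\notin A}\sigma_i'a_i$. These are independent and identically distributed. Since $\mathbb E\|\xi\|^2\le k/4$, each lies in $\mathcal B$ with probability at least $3/4$. By Cauchy–Schwarz, they lie in the same cell with probability at least $\frac9{16}C^{-k}$.

In that case $\xi'-\xi\in Z$, so $\xi'-\xi=\sum_{i\in A}x_ia_i$ with $x\in X_W(D)$. Since $\sum_iW_ia_i=\sum_ia_i+\xi-\xi'$, this $x$ has the required property. ∎

### A.2 Proof of Theorem 3

*Sublevel sets under random deletion*

The set $K$ is a convex body. Let $V=(K-K)^\circ$ be the polar of its difference body, and let

$$V_W=\{b\in V:\ \langle b,\theta-\theta'\rangle\le1\text{ for all }\theta,\theta'\in K_W\}.$$

*One direction at a time.* Fix $b\in V$, and let $\theta_+$ maximize $\langle b,\cdot\rangle$ on $K$. Slater's condition holds. So there are $\lambda\ge0$ and subgradients $v_i\in\partial g_i(\theta_+)$ such that

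$$\lambda\Big(s-\sum_ig_i(\theta_+)\Big)=0,\qquad\langle b,\theta-\theta_+\rangle\le\lambda\sum_i\langle v_i,\theta-\theta_+\rangle\quad\text{for all }\theta\in\Theta.$$

The affine functions $a_i^+(\theta)=g_i(\theta_+)+\langle v_i,\theta-\theta_+\rangle$ satisfy $a_i^+\le g_i$. By the display, every $\theta\in\Theta$ with $\sum_ia_i^+(\theta)\le s$ has $\langle b,\theta\rangle\le\max_K\langle b,\cdot\rangle$. Define $a_i^-$ in the same way for $-b$.

Apply Lemma 1 to the pairs $(a_i^+,a_i^-)$, viewed as vectors of $\mathbb R^{2d+2}$. With probability at least $p=e^{-C(2d+2)}$, one $x\in X_W(2d+2)$ preserves both sums. The weights $W_i+x_i$ are nonnegative, so every $\theta\in K_W$ then satisfies

$$\sum_ia_i^\pm(\theta)=\sum_i(W_i+x_i)a_i^\pm(\theta)\le\sum_i(W_i+x_i)g_i(\theta)\le s.$$

Thus the range of $\langle b,\cdot\rangle$ on $K_W$ lies within its range on $K$. We have shown that $\mathbb P(b\in V_W)\ge p$.

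*From directions to volume.* Integrating over $b$ gives $\mathbb E|V_W|\ge p|V|$. Since $V_W\subseteq V$, we have $|V_W|\ge p|V|/2$ with probability at least $p/2$. On this event, $V_W$ is a symmetric convex body, and $K_W-K_W\subseteq V_W^\circ$. By (F2) and (F3),

$$|K_W|\le|V_W^\circ|\le\frac{\omega_d^2}{|V_W|}\le\frac2p\,\frac{\omega_d^2}{|V|}\le\frac2p\,C^d|K-K|\le\frac2p(4C)^d|K|.\qquad∎$$

## B Estimation error

### B.1 Proof of Theorem 4

*Exponential inequalities without entropy*

The function $G$ is convex and $G(\theta^*)=0$. Shrinking toward $\theta^*$ therefore gives

$$|K_{ud}|\le u^d|K_d|\qquad\text{for }u\ge1.\tag2$$

Define

$$\eta_i(\theta)=\psi(32w_i(\theta))+\frac{\Delta(\theta)}4,\qquad B(\theta)=\sum_i\log\cosh(16w_i(\theta)).$$

We have $32w_i=\min\{\frac12(\ell_i(\theta)-\ell_i(\theta^*)),96\}$. So Lemma 2 in Appendix D gives $\mathbb Ee^{\eta_i(\theta)}\le e^{C\varepsilon}$ for each $\theta$. Moreover,

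$$\sum_i\eta_i=-16G+B+\frac{m\Delta}4,\qquad\sum_i\min\{w_i^2,|w_i|\}\le CB,\qquad\sum_i\eta_i^2\le C(B+m\Delta).\tag3$$

The last inequality uses $|\psi(32w_i)|\le\min\{32|w_i|,96\}$ and $\Delta\le1$.

*A statistic with small expectation.* For $j\ge0$, let $K_{W,j}$ be the set $K_W$ of Theorem 3 with $g_i=-w_i$ and $s=2^jd$. It contains a neighborhood of $\theta^*$ in $\Theta$, so it has positive volume. Let

$$U_W(\theta)=\sum_{i:W_i=0}\eta_i(\theta),\qquad Y_j=\mathbb E_W\Big[\frac1{|K_{W,j}|}\int_{K_{W,j}}e^{U_W(\theta)}\,d\theta\Big].$$

Given $W$, the set $K_{W,j}$ is independent of the observations appearing in $U_W$. Hence

$$\mathbb EY_j\le e^{Cm\varepsilon}.\tag4$$

*A lower bound on this statistic.* Fix the data and a point $\theta\in K_d$. Put $\tau=C_1d+\log4$. By Hoeffding's inequality and Eq. 3, with probability at least $1-e^{-\tau}$ over $W$,

$$U_W\ge\frac18\sum_i\eta_i-C\sqrt{d(B+m\Delta)}\ge-2G+\frac B{16}+\frac{m\Delta}{64}-Cd.\tag5$$

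Next, for $x\in X_W(2d+2)$, write

$$\sum_i(W_i+x_i)g_i=G+\sum_i(W_i-1+x_i)g_i.$$

The coefficients in the last sum lie in $[-1,1]$. So the indices with $|g_i|>1$ contribute at most $CB$.

Over the other indices, $\sum g_i^2\le CB$. Their contribution $\sum x_ig_i$ is at most $C\sqrt{dB}$ for every $x$, by Cauchy–Schwarz. Their contribution $\sum(W_i-1)g_i$ is at most $C\sqrt{dB}$ with probability at least $1-e^{-\tau}$, by Hoeffding's inequality.

On that event, the whole expression is at most $C_2(d+B)$ for every $x$, where $C_2\ge1$. Let $j(\theta)$ be the least $j\ge0$ with $2^jd\ge C_2(d+B(\theta))$. Then $\theta\in K_{W,j(\theta)}$.

By Theorem 3 and Eq. 2, the event $|K_{W,j}|\le e^{C_1d}2^{jd}|K_d|$ has probability at least $e^{-C_1d}$. The two Hoeffding events fail with total probability at most $e^{-C_1d}/2$. So for $j=j(\theta)$, all three events hold together with probability at least $e^{-C_1d}/2$. Fubini's theorem now gives

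$$\sum_{j\ge0}2^{-j}Y_j\ge\frac{e^{-Cd}}{|K_d|}\int_{K_d}2^{-(d+1)j(\theta)}\,e^{B/16}\,e^{-2G+m\Delta/64}\,d\theta.$$

We have $2^{j(\theta)}\le2C_2(1+B/d)$ and $\log(1+u)\le u/32+\log32$. Hence $2^{(d+1)j(\theta)}\le e^{Cd+B/16}$, and the right side is at least $e^{-Cd}F$. With Eq. 4, this proves the bound on $\mathbb EF$.

*The supremum.* Let $S=\max_\Theta(-G)\ge0$, attained at $\bar\theta$. The set $(\bar\theta+K_d)/2$ lies in $K_d$ and has volume $2^{-d}|K_d|$. On it, $-2G\ge S-d$. Therefore $e^S\le(2e)^dF$, and $\mathbb Ee^S\le e^{C(d+m\varepsilon)}$.

The same bound holds for the quantity $S_J$ computed from any fixed subset $J$ of the observations. Expanding a product,

$$e^T=\sup_\theta\prod_i\frac{1+e^{w_i(\theta)}}2\le2^{-m}\sum_{J\subseteq[m]}e^{S_J}.$$

This proves the bound on $\mathbb Ee^T$. A non-compact $\Theta$ is an increasing union of convex bodies containing $\theta^*$, so the bound extends by monotone convergence. ∎

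### B.2 Proof of Theorem 1 for compact $\Theta$

*Parametric error for every concave model*

From now on, $n$ is the size of one batch. This changes only the constant. Fix $\theta^*$ with $\varepsilon\le\inf_\theta h^2(P,P_\theta)+1/n$, and put

$$s=d+n\varepsilon+\log(1/\delta).$$

We prove that $h^2(P,P_{\hat\theta})\le Cs/n$ with probability at least $1-4\delta$. Rescaling $\delta$ then gives the statement.

**The pilot.** Let $e_i=(\ell_i(\theta_0)-\ell_i(\theta^*))/64$ and $\mathcal E=\{i:|e_i|>1\}$. Since $\sup_{\theta'}\Psi(\theta^*,\theta')=T$, the definition of $\theta_0$ gives

$$\sum_i\big[\psi(\min\{e_i,3\})+\psi(\min\{-e_i,3\})\big]=\Psi(\theta^*,\theta_0)+\Psi(\theta_0,\theta^*)\le2T+1.$$

The summand equals $2\log\cosh(e_i/2)$ if $|e_i|\le3$. Otherwise it exceeds $\log((1+e^3)/4)>1$. So it is always nonnegative, and it is at least $0.24$ on $\mathcal E$. By Theorem 4 and Markov's inequality, with probability at least $1-\delta$,

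$$\#\mathcal E\le9T+5\le Cs.\tag6$$

This argument does not use compactness.

**The candidates.** We claim that, with probability at least $1-2\delta$,

$$\Pi\big(\Delta\le Cs/n\big)\ge e^{-Cs}.\tag7$$

Write $G^I,K^I_d,F^I,T^I$ for the quantities of Theorem 4 computed from a subset $I$. With probability at least $1-\delta$, the average of $F^I+e^{T^I}$ over all subsets is at most $e^{Cs}$. Assume this and Eq. 6.

A uniformly random $I$ avoids $\mathcal E$ with probability at least $e^{-C_3s}$. We may assume $n\ge8(C_3+2)s$, since otherwise Eq. 7 follows from $\Delta\le1$. Then $\#I<n/4$ has probability at most $e^{-n/8}\le e^{-C_3s}/4$. For $C_4$ large enough, $F^I+e^{T^I}>e^{C_4s}$ also has probability at most $e^{-C_3s}/4$. So a fraction at least $e^{-C_3s}/2$ of the subsets satisfy

$$I\cap\mathcal E=\emptyset,\qquad\#I\ge n/4,\qquad F^I+e^{T^I}\le e^{C_4s}.$$

Fix such an $I$ and drop the superscript. With $v_i=(\ell_i(\theta)-\ell_i(\theta^*))/64$, the density of $\Pi_I$ is proportional to $e^{-\hat G}$, where

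$$\hat G=-\sum_{i\in I}\min\{v_i,2+e_i\}.$$

Since $1\le2+e_i\le3$,

$$G\le\hat G\le G+2N,\qquad N(\theta)=\#\{i\in I:w_i(\theta)\ge1\}.$$

The definition of $T$ gives $0.12N\le\sum_{i\in I}\log\cosh(w_i/2)\le T+G/2$. Hence $\hat G\le Cs$ on $K_d$, and $-G\le2T$ everywhere. By Eq. 2, the normalizing constant satisfies

$$\int_\Theta e^{-\hat G}\le\int_\Theta e^{-G}\le\Big(e^{2T}+\sum_{k\ge1}e^{-kd}(k+1)^d\Big)|K_d|\le e^{Cs}|K_d|.$$

So $\Pi_I$ has density at least $e^{-Cs}/|K_d|$ on $K_d$.

The average of $e^{n\Delta/256}$ over $K_d$ is at most $e^{2d}F\le e^{Cs}$. Therefore $\Delta\le Cs/n$ on at least half of the volume of $K_d$. Averaging over $I$ proves Eq. 7.

**The selection.** Let $j^*$ be the first index with $\Delta(\theta_{j^*})\le Cs/n$. Given Eq. 7, its expectation is at most $e^{Cs}$. So $\log j^*\le Cs$ with probability at least $1-\delta$. Condition on the candidates, and write $P_k=P_{\theta_k}$.

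For $u>0$,

$$\frac{u-1}{u+1}\le\log\frac{1+\min\{u,5\}}2,$$

because $1-1/y\le\log y$ and the left side is at most $1$. Apply this to $u=e^{(\ell_i(\theta_k)-\ell_i(\theta_{j^*}))/2}$, for which the left side is a summand of $\rho(j^*,k)$. Lemma 2, Markov's inequality and a union bound show that, with probability at least $1-\delta$, for all $k$,

$$\rho(j^*,k)\le-\frac n4h^2(P_{j^*},P_k)+2\log k+\Lambda,\qquad\Lambda=Cn\,h^2(P,P_{j^*})+\log\frac2\delta.$$

It follows that $\mathrm{crit}(j^*)\le2\log j^*+\Lambda$. Taking $k=j^*$ in $\mathrm{crit}(\hat\jmath)$ and using the antisymmetry of $\rho$,

$$\mathrm{crit}(\hat\jmath)\ge\frac n4h^2(P_{j^*},P_{\hat\jmath})-\Lambda-2\log j^*.$$

Since $\mathrm{crit}(\hat\jmath)\le\mathrm{crit}(j^*)$ and $\Lambda\le Cs$, we obtain $h^2(P_{j^*},P_{\hat\jmath})\le Cs/n$. The triangle inequality for $h$ concludes the proof. ∎

### B.3 Proof of Theorem 1 for non-compact $\Theta$

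**Definition of Step 0.** Write $\Theta$ as an increasing union of convex bodies $\Theta_1\subseteq\Theta_2\subseteq\cdots$. Compute the pilot $\theta_0$ of Step 1 on batch one, over all of $\Theta$.

Say that $\theta$ *attains* a vector $t\in[-\infty,\infty)^n$ if $\ell_i(\theta)\ge t_i$ for all $i$. Call $t$ *admissible* if it is attained in $\Theta$, and each finite $t_i$ is a multiple of $1/n$ within $65$ of $\ell_i(\theta_0)$. There are finitely many admissible vectors. Let $\hat\Theta$ be the first $\Theta_j$ in which all of them are attained.

By Appendix B.2, it suffices to show that $\inf_{\hat\Theta}\Delta\le Cs/n$ with probability at least $1-2\delta$.

**A point with few violations.** Say that $z$ *violates* $\theta$ if $\ell(z,\theta)<\ell(z,\theta^*)-1/n$. Let $\mathcal V_\theta$ be the set of such $z$.

By Eq. 6, $\#\mathcal E\le k:=\lceil Cs\rceil$ with probability at least $1-\delta$. Let $t_i=-\infty$ on $\mathcal E$, and elsewhere let $t_i$ be $\ell_i(\theta^*)$ rounded down to a multiple of $1/n$. This vector is admissible. So some point of $\hat\Theta$ is violated by at most $k$ observations.

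**From the sample to the population.** Put $\alpha=4(d+2k+\log(1/\delta))/n$. Let $\Theta'$ be the largest $\Theta_j$ on which $P(\mathcal V_\theta)>\alpha$ everywhere. Only finitely many $\Theta_j$ have this property, because $\mathcal V_{\theta^*}$ is empty. If none does, $\hat\Theta$ already contains a point with $P(\mathcal V_\theta)\le\alpha$, and we go to the last step.

For $J\subseteq[n]$, let $\theta_J$ be the point of least norm in $\Theta'$ that no observation in $J$ violates, if there is one. It is unique, since the constraints are closed and convex. Let $N_J$ count the observations that violate $\theta_J$, with $N_J=\infty$ if $\theta_J$ does not exist. The observations outside $J$ are independent of $\theta_J$. Hence

$$X=2^{-n}\sum_J2^{-N_J}\qquad\text{satisfies}\qquad\mathbb EX\le2^{-n}\sum_J(1-\alpha/2)^{n-\#J}\le e^{-n\alpha/4}.$$

Suppose some point of $\Theta'$ has at most $k$ violations, and let $J_1$ be the set of observations that do not violate it. Apply (F4) to the constraint sets indexed by $J_1$ and the set $\{\theta\in\Theta':\|\theta\|<\|\theta_{J_1}\|\}$. This gives $J_0\subseteq J_1$ with $\#J_0\le d$ and $\theta_{J_0}=\theta_{J_1}$.

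Every $J$ with $J_0\subseteq J\subseteq J_1$ then has $\theta_J=\theta_{J_1}$ and $N_J\le k$. So $X\ge2^{-d-2k}$. By Markov's inequality, this has probability at most $\delta$.

Outside the two failure events, $\hat\Theta\not\subseteq\Theta'$. By the maximality of $\Theta'$, some $\theta\in\hat\Theta$ has $P(\mathcal V_\theta)\le\alpha$.

**From violations to Hellinger error.** For this $\theta$, we have $P_{\theta^*}(\mathcal V_\theta)\le2\alpha+4\varepsilon$. Therefore

$$\Delta(\theta)\le1-e^{-1/(2n)}\big(1-P_{\theta^*}(\mathcal V_\theta)\big)\le2\alpha+4\varepsilon+\frac1n\le\frac{Cs}n.\qquad∎$$

## C Lower bounds

**Proof of Theorem 2.** *Optimality*

Take one context and $P_\theta=\mathcal N(\theta,\mathrm{Id})$. This has the form (1), and $h^2(P_\theta,P_{\theta'})=1-e^{-\|\theta-\theta'\|^2/8}$. Projecting $\hat P$ onto the model loses only a constant factor, so assume $\hat P=P_{\hat\theta}$.

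Under the prior $\mathcal N(0,\mathrm{Id})$, the posterior is Gaussian with covariance $\mathrm{Id}/(n+1)$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. Hence

$$\mathbb P\big((n+1)\|\hat\theta-\theta\|^2\ge u\big)\ge\mathbb P(\chi_d^2\ge u).$$

For $\delta\le1/4$, the right side exceeds $\delta$ at $u=c\max\{d,\log(1/\delta)\}$. ∎

**Proof of Theorem 5(a).** *Failure of maximum likelihood*

Let $\Theta$ be the closed unit disk and $\theta^*=0$. The context is $1$ with probability $1/n$, and $0$ otherwise. In context $0$, the label has law $\mathcal N(\theta,\mathrm{Id})$. In context $1$, it belongs to the disjoint union of the unit circle and a plane.

On the circle, take the uniform probability as base measure. Let $q_\theta(u)\propto e^{\lambda\langle\theta,u\rangle}$ be the normalized density, with $\lambda$ so large that $q_u(u)\ge e^{8n}$. Give the label $u$ the density

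$$p_\theta(u)=\tfrac12\big(e^{-8n\langle\theta,u\rangle}+q_\theta(u)^{-1}\big)^{-1}.$$

This is log-concave in $\theta$, and it is at most $q_\theta(u)/2$. The remaining mass $r(\theta)\ge1/2$ is smooth in $\theta$. Spread it over the plane as $r(\theta)\,\mathcal N(\theta,\sigma^2\mathrm{Id})$. For small $\sigma$, this density is also log-concave in $\theta$ on $\{\|\theta\|<2\}$.

Consider the event that exactly one observation has context $1$, its label $u$ is on the circle, and the mean of the other labels has norm at most $1$. Its probability is at least $e^{-1}\cdot\frac14\cdot(1-e^{-1/2})>1/30$.

On this event, the log-likelihood of the other observations varies by at most $2n$ over $\Theta$. The term $\log p_\theta(u)$ is at least $8n-\log4$ at $\theta=u$. It is at most $4n-\log2$ when $\|\theta\|\le1/2$. So every maximizer has norm above $1/2$, and its error is at least $\frac12(1-e^{-1/32})>1/70$. ∎

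**Proof of Theorem 5(b).** *Failure of quasi-concavity*

Let $\Theta=[1,m]$. Let $P_\theta$ put mass $2/(m+1)$ on $\lfloor\theta\rfloor$, and mass $1/(m+1)$ on each other point of $[m]$. Each likelihood function is quasi-concave.

Distinct members are at squared Hellinger distance $(\sqrt2-1)^2/(m+1)$. Each has Kullback–Leibler divergence at most $1/m$ from the uniform law. By Fano's inequality, identifying the member fails with probability at least $1-(n/m+\log2)/\log m$. For $m=\lceil4n/\log n\rceil$ and large $n$, this is at least $1/2$. ∎

## D Useful facts

**(F1) Šidák's inequality [18].** For a standard Gaussian vector $g$ and any vectors $b_i$,

$$\mathbb P(|\langle b_i,g\rangle|\le1\text{ for all }i)\ge\prod_i\mathbb P(|\langle b_i,g\rangle|\le1).$$

**(F2) The Blaschke–Santaló and Bourgain–Milman inequalities [19].** Let $\omega_d$ be the volume of the unit ball. Every origin-symmetric convex body $V\subset\mathbb R^d$ satisfies $C^{-d}\omega_d^2\le|V||V^\circ|\le\omega_d^2$.

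**(F3) The Rogers–Shephard inequality [20].** Every convex body $K\subset\mathbb R^d$ satisfies $|K-K|\le4^d|K|$.

**(F4) Helly's theorem.** If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then so does some subfamily of at most $d+1$ of them.

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ and $M\ge1$, and put $u(z)=e^{(\ell(z,\theta')-\ell(z,\theta))/2}$. For every distribution $P$,*

$$\mathbb E_P\frac{1+\min\{u,M\}}2\le\exp\Big(-\frac14h^2(P_\theta,P_{\theta'})+(M+4)\,h^2(P,P_\theta)\Big).$$

*Proof.* Let $f=\min\{u,M\}-1$ and $\beta=h^2(P_\theta,P_{\theta'})$. Then $\mathbb E_{P_\theta}f\le-\beta$ and $\mathbb E_{P_\theta}f^2\le2\beta$. Let $p,q$ be densities of $P,P_\theta$ with respect to a common measure. Using $2ab\le a^2/4+4b^2$,

$$\mathbb E_Pf-\mathbb E_{P_\theta}f=\int f(\sqrt p-\sqrt q)^2+2\int f\sqrt q\,(\sqrt p-\sqrt q)\le(2M+8)\,h^2(P,P_\theta)+\frac14\mathbb E_{P_\theta}f^2.$$

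So $\mathbb E_Pf\le-\beta/2+(2M+8)\,h^2(P,P_\theta)$. The left side of the lemma equals $1+\mathbb E_Pf/2$, which is at most $e^{\mathbb E_Pf/2}$. ∎
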